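# An optimal approximation algorithm for non-monotone $k$-submodular maximization subject to knapsack constraints with type-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a nonnegative, non-monotone $k$-submodular function under a fixed number of knapsack constraints, where the cost of an element may depend on the type it receives. We give a randomized $(\frac49-\varepsilon)$-approximation algorithm for every $k$. We also prove that, for $k\ge4$, exponentially many value queries are needed to exceed $\frac{4k(k-1)}{(3k-2)^2}$ by a constant, even with one knapsack and two prices. Hence the optimal approximation ratio over all $k$ is exactly $\frac49$.

## 1. Introduction

Let $E$ be a set of $n$ elements and let $[k]=\{1,\dots,k\}$ be a set of *types*. Write $(k+1)^E$ for the family of tuples $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $E$, and $P(\mathbf x)=\bigcup_iX_i$ for the support of $\mathbf x$. A function $f:(k+1)^E\to\mathbb R_+$ is *$k$-submodular* if
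$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\quad\text{for all }\mathbf x,\mathbf y.$$
Here the $i$-th part of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The function is given by a value oracle and need not be monotone.

Xiao, Liu, Zhou and Li [1] initiated the non-monotone knapsack problem, motivated by placing $k$ kinds of sensors within a budget. Their model charges for a location but not for the kind of sensor placed there. We let the price depend on both. Fix $d\ge1$. Given nonnegative integer costs $c^l_{e,i}$ and budgets $L_l$, the problem with type-dependent costs (denoted by **T$k$K**) is
$$\max_{\mathbf x\in(k+1)^E}f(\mathbf x)\quad\text{s.t.}\quad c^l(\mathbf x):=\sum_{i\in[k]}\sum_{e\in X_i}c^l_{e,i}\le L_l\quad(l\in[d]).$$
The case $d=k$ includes the individual size constraints $|X_i|\le B_i$ of [2].

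This change removes the main tool of the existing analyses. They bound the harm done by one type by the marginal gain of another type at the same element, and then compare that gain with the greedy gain. The comparison fails when the other type is much more expensive.

**Our contributions.** We determine the best constant approximation ratio for T$k$K.

- For fixed $d$ and $\varepsilon>0$, there is a randomized $(\frac49-\varepsilon)$-approximation algorithm whose query complexity is polynomial in $n$ and $k$ (Theorem 1).
- For every $k\ge4$, the ratio $\rho_k+\varepsilon$ requires exponentially many queries (Theorem 2), where
$$\rho_k=\frac{4k(k-1)}{(3k-2)^2}<\frac49+\frac4{27k}.$$
This holds for one knapsack whose costs depend only on the type, and also for individual size constraints.

For $k\ge8$ we have $\rho_k<0.463$. The problem is then strictly harder than both the submodular knapsack problem and the $k$-submodular knapsack problem with type-independent costs. For a fixed $k$, our bounds leave a gap of order $1/k$.

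The algorithm first reduces each element to at most one undecided type, and then settles the undecided elements. Both passes charge the harm they cause to one auxiliary solution. The main step of the analysis shows that the two charges together are at most a quarter of the final value.

**Related work.** For type-independent costs and $k\ge2$, the non-monotone ratio $\frac13(1-e^{-3})$ of [1] was improved to $\frac13-\varepsilon$ [3], to $\frac13$ [4], and then to $\frac12$ [5]. The ratio $\frac12-\varepsilon$ is known for a fixed number of knapsacks [6]. These last results are asymptotically tight [7, 8].

For type-dependent costs, the guarantee of [9] tends to zero as the ratio between the prices of an element grows. For individual size constraints, [10] gives the non-monotone ratio $1/(4+\max_iB_i)$. The online algorithms of [11] give constants below $\frac13$ for individual sizes, and for individual knapsacks with small items. We know of no earlier constant ratio for T$k$K in general.

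For $k=1$, the ratio $\frac49-\varepsilon$ is due to Aggarwal and Lu [12]. It was improved to $2\sqrt3-3-\varepsilon\approx0.464$ in [13]; see [14] for the threshold in that setting. Theorem 2 shows that no such improvement holds for all $k$.

We use several known ideas. The second pass is a form of double greedy [15] with unequal weights, as in [16]. Reducing submodular maximization to online linear optimization follows [17, 12]. The enumeration and rounding follow [18, 1]. The hard instance adapts that of Oveis Gharan and Vondrák [19], using hidden types as in [7] and the smoothing method of [20].

## 2. Preliminaries

We write $\mathbf x_e=i$ if $e\in X_i$, and $\mathbf x_e=0$ if $e\notin P(\mathbf x)$. The empty solution is $\mathbf 0$, and $\mathbf I_{[e,i]}$ assigns type $i$ to $e$ and nothing else. We write $\mathbf x\preceq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$. For $D\subseteq E$, the solution $\mathbf x\setminus D$ is obtained by setting the coordinates in $D$ to $0$. For $e\notin P(\mathbf x)$, let
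$$\Delta_{e,i}f(\mathbf x)=f(\mathbf x\sqcup\mathbf I_{[e,i]})-f(\mathbf x).$$

The function $f$ is *orthant submodular* if $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ whenever $\mathbf x\preceq\mathbf y$ and $e\notin P(\mathbf y)$. It is *pairwise monotone* if $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ whenever $i\ne j$.

**Lemma 1** ([21]). *A function is $k$-submodular exactly when it is both orthant submodular and pairwise monotone.*

Once the types are fixed, $f$ is a nonnegative submodular set function. This gives the following standard facts; the last is from [22].

**Lemma 2.** *Let $f$ be nonnegative and $k$-submodular, and let $\mathbf x\preceq\mathbf y$.*

(I) $f(\mathbf y)-f(\mathbf x)\le\sum_{e\in P(\mathbf y)\setminus P(\mathbf x)}\Delta_{e,\mathbf y_e}f(\mathbf x)$.

(II) *If $\mathbf x$ and $\mathbf y$ agree on $D$, then $f(\mathbf y)-f(\mathbf y\setminus D)\le f(\mathbf x)-f(\mathbf x\setminus D)$.*

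(III) *If $\mathbf y$ is split into pieces with disjoint supports, then $f(\mathbf y)$ is at most the sum of their values.*

(IV) *Deleting each element of $\mathbf y$ independently with probability $\gamma$ leaves expected value at least $(1-\gamma)f(\mathbf y)$.*

**Lemma 3** ([23]). *Let $Q$ be a compact convex set of diameter at most $D_0$, and let $G^1,\dots,G^R$ be any vectors of norm at most $\Gamma$. Let $p^1\in Q$, and let $p^{t+1}$ be the Euclidean projection of $p^t+\frac{D_0}{\Gamma\sqrt R}G^t$ onto $Q$. Then every $p^*\in Q$ satisfies*
$$\sum_{t=1}^R\langle G^t,p^*-p^t\rangle\le D_0\Gamma\sqrt R.$$

Call two solutions *compatible* if they agree on the intersection of their supports. Pairwise monotonicity extends to such pairs.

**Lemma 4.** *If $\mathbf y$ and $\mathbf z$ are compatible, $e\notin P(\mathbf y)\cup P(\mathbf z)$ and $i\ne j$, then $\Delta_{e,i}f(\mathbf z)+\Delta_{e,j}f(\mathbf y)\ge0$.*

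*Proof.* Both solutions lie below $\mathbf y\sqcup\mathbf z$. So the sum is at least $\Delta_{e,i}f(\mathbf y\sqcup\mathbf z)+\Delta_{e,j}f(\mathbf y\sqcup\mathbf z)\ge0$. ∎

## 3. A randomized algorithm for T$k$K

The algorithm maintains a fractional guess $p$ of the optimum. A subroutine turns $p$ into a random solution whose expected costs are no greater than those of $p$. It also returns a direction in which to correct $p$. We describe this subroutine first.

Suppose that each element has a nonempty list $A_e\subseteq[k]$. Call $\mathbf x$ *allowed* if $\mathbf x_e\in A_e\cup\{0\}$ for all $e$. A *guess* $p$ consists of a probability distribution $(p_{e,i})_{i\in A_e\cup\{0\}}$ for each $e$. The guess concentrated on an allowed solution $\mathbf o$ is denoted by $\mathbb 1_{\mathbf o}$.

Fix a guess and an element $e$, and omit the subscript $e$ where possible. Choose $h\in A_e$ maximizing $p_h$, and put
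$$q=p_h,\qquad J=A_e\setminus\{h\},\qquad b=\sum_{j\in J}p_j.$$
Define three parameters as follows, with $\zeta=0$ whenever $b=0$.

| Case | $\zeta$ | $\xi$ | $\sigma$ |
|---|---|---|---|
| 1: $q\le b$ | $0$ | $q$ | $0$ |
| 2: $b<q\le\frac12$ | $0$ | $b$ | $1-b/q$ |
| 3: $q>\frac12$ | $\dfrac{b(2q-1)}{1-q+qb}$ | $(1+\zeta)b$ | $1-b-\xi$ |

The cases are disjoint because $q+b\le1$. The two passes are ordered by the weights
$$\alpha_e=(1-q)\zeta,\qquad\beta_e=q(1-q).$$

---

**Algorithm 1: Two passes**

**Input:** A function $f$, lists $A_e$ and a guess $p$.
**Output:** An allowed solution $\mathbf s$ and a vector $G$ indexed like $p$.

1. Set $\mathbf x=\mathbf y=\mathbf 0$ and $G=0$.
2. For each $e$, in nondecreasing order of $\alpha_e$:
   - Compute $u_i=\Delta_{e,i}f(\mathbf x)$ and $v_i=\Delta_{e,i}f(\mathbf y)$ for $i\in A_e$, and put $V=\sum_{j\in J}p_jv_j$.
   - Add $g_i$ to each $G_{e,i}$, where
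   $$g_0=\zeta V,\qquad g_j=\zeta V+u_j\ \ (j\in J),\qquad g_h=\begin{cases}(1-\sigma)u_h&\text{in Cases 1 and 2},\\ b(u_h+v_h)&\text{in Case 3}.\end{cases}$$
   - Set $(\mathbf x_e,\mathbf y_e)$ to $(j,j)$ with probability $p_j$ for $j\in J$, to $(h,h)$ with probability $\xi$, to $(0,h)$ with probability $\sigma$, and to $(0,0)$ otherwise.
3. For each $e$ with $(\mathbf x_e,\mathbf y_e)=(0,h)$, in nondecreasing order of $\beta_e$:
   - Compute $u=\Delta_{e,h}f(\mathbf x)$ and $v=\Delta_{e,h}f(\mathbf y\setminus\{e\})$.
   - Add $g_i$ to each $G_{e,i}$, where $g_h=\frac u{1+q}$ and $g_i=-\frac{qv}{1+q}$ for $i\in J\cup\{0\}$.
   - With probability $\frac q{1+q}$ set $\mathbf x_e=h$. Otherwise set $\mathbf y_e=0$.
4. Return $\mathbf s=\mathbf x=\mathbf y$ and $G$.

---

**Lemma 5.** *The probabilities in Algorithm 1 are valid, and $0\le\alpha_e\le\beta_e\le\frac14$. The coordinates of $\mathbf s$ are independent, and $\Pr[\mathbf s_e=i]\le p_{e,i}$ for every $i\in A_e$.*

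*Proof.* In Cases 1 and 2 we have $\sigma\ge0$, $b+\xi+\sigma\le1$ and
$$\xi=q(1-\sigma).\tag{1}$$
In Case 3, the inequality $1-q\ge b$ gives $0\le\zeta\le2q-1\le q$. Hence $\xi\le2qb$ and $b+\xi\le(1-q)(1+2q)\le1$. This proves the first sentence.

The distribution of the choices made for $e$ depends only on $p$, so the coordinates are independent. A type $j\in J$ has probability $p_j$, and $h$ has probability $\xi+\frac{\sigma q}{1+q}$. The latter is at most $q$ in Cases 1 and 2, by (1). In Case 3 it equals
$$\frac{\xi+q-qb}{1+q}\le\frac{q(1+b)}{1+q}\le q.\qquad∎$$

Fix an allowed solution $\mathbf o$. At any time, define the hybrid solution $\mathbf z$ by
$$\mathbf z_e=\begin{cases}\mathbf o_e&\text{if the first pass has not processed }e,\\ \mathbf y_e&\text{if it has, and }\mathbf o_e=h_e,\\ \mathbf x_e&\text{if it has, and }\mathbf o_e\ne h_e.\end{cases}$$
The hybrid starts at $\mathbf o$ and ends at $\mathbf s$. We always have $\mathbf x\preceq\mathbf y$ and $\mathbf x\preceq\mathbf z$. During the first pass, $\mathbf y$ and $\mathbf z$ are compatible, because $\mathbf y$ vanishes on unprocessed elements. During the second pass, $\mathbf z\preceq\mathbf y$.

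The next two lemmas concern one step of either pass, in which $e$ is processed. Primes denote the solutions after the step. Expectations are conditioned on all earlier steps, which determine $g$.

**Lemma 6.** $\mathbb E[f(\mathbf z)-f(\mathbf z')]\le g_{\mathbf o_e}$.

*Proof.* Let $a_i=\Delta_{e,i}f(\mathbf z\setminus\{e\})$.

**First pass.** By Lemmas 1 and 4, distinct types $i,j\in A_e$ satisfy $a_i+a_j\ge0$ and $a_i\ge-v_j$. Also $a_i\le u_i$ for all $i\in A_e$. We first show that
$$S:=\xi a_h+\sum_{j\in J}p_ja_j\ge-\zeta V.\tag{2}$$
In Case 1, $S=\sum_{i\in A_e}p_ia_i$, and no weight in this sum exceeds the total of the others. If some $a_i$ is negative, every other $a_j$ is at least $|a_i|$. Thus $S\ge0$. In Cases 2 and 3, $\xi=(1+\zeta)b$, so
$$S=\sum_{j\in J}p_j(a_h+a_j)+\zeta\sum_{j\in J}p_ja_h\ge-\zeta V.$$

If $\mathbf o_e=0$, the expected change of $f(\mathbf z)$ is $S\ge-g_0$. If $\mathbf o_e=j\in J$, it is $S-a_j\ge-g_j$.

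If $\mathbf o_e=h$, the expected change is $S-(1-\sigma)a_h$. In Cases 1 and 2 this is at least $-(1-\sigma)u_h$, by (2). In Case 3 it equals
$$\sum_{j\in J}p_ja_j-ba_h\ge-bv_h-bu_h.$$

**Second pass.** Since $\mathbf x\preceq\mathbf z\preceq\mathbf y$, we have $v\le a_h\le u$. If $\mathbf o_e=h$, the expected loss is $\frac{a_h}{1+q}\le\frac u{1+q}$. Otherwise it is $-\frac{qa_h}{1+q}\le-\frac{qv}{1+q}$. ∎

**Lemma 7.** *Let $\theta=\alpha_e$ in the first pass and $\theta=\beta_e$ in the second. Then*
$$\sum_{i\in A_e\cup\{0\}}p_ig_i\le\mathbb E[f(\mathbf x')-f(\mathbf x)]+\theta\,\mathbb E[f(\mathbf y')-f(\mathbf y)].$$

*Proof.* **First pass.** The left side is
$$(1-q)\zeta V+\sum_{j\in J}p_ju_j+qg_h,$$
and the right side is
$$\xi u_h+\sum_{j\in J}p_ju_j+(1-q)\zeta\big[(\xi+\sigma)v_h+V\big].$$
In Cases 1 and 2 they are equal, by (1). In Case 3 the right side minus the left side is
$$(\xi-qb)u_h+\big[(1-q)(1-b)\zeta-qb\big]v_h.$$
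The two coefficients add up to $\zeta(1-q+qb)-b(2q-1)=0$. So the difference is $(\xi-qb)(u_h-v_h)$. It is nonnegative because $\xi\ge b$ and $\mathbf x\preceq\mathbf y$.

**Second pass.** Both sides equal $\frac{qu}{1+q}-\frac{q(1-q)v}{1+q}$. ∎

It remains to bound the charges made to $\mathbf y$. This solution may be far from feasible, and its changes may have either sign. Let $\delta^1_e$ and $\delta^2_e$ be the changes of $f(\mathbf y)$ caused by $e$ in the two passes, with $\delta^2_e=0$ if the second pass skips $e$.

**Lemma 8.** *In every run, $\sum_e(\alpha_e\delta^1_e+\beta_e\delta^2_e)\le\frac14f(\mathbf s)$.*

*Proof.* Fix $\theta\in[0,\frac14]$ and let $D=\{e:\alpha_e>\theta\}$. Let $\bar{\mathbf y}$ be the value of $\mathbf y$ between the passes. Let $\mathbf y^\theta$ be its value once the second pass has dealt with all elements having $\beta_e\le\theta$. By the two orderings,
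$$\sum_{e:\alpha_e>\theta}\delta^1_e=f(\bar{\mathbf y})-f(\bar{\mathbf y}\setminus D),\qquad\sum_{e:\beta_e>\theta}\delta^2_e=f(\mathbf s)-f(\mathbf y^\theta).\tag{3}$$
We have $\mathbf y^\theta\preceq\bar{\mathbf y}$. These solutions agree on $D$, because $\beta_e\ge\alpha_e>\theta$ there. Lemma 2 (II) and nonnegativity give
$$f(\bar{\mathbf y})-f(\bar{\mathbf y}\setminus D)\le f(\mathbf y^\theta)-f(\mathbf y^\theta\setminus D)\le f(\mathbf y^\theta).$$
Hence the two sums in (3) total at most $f(\mathbf s)$. Integrating over $\theta\in[0,\frac14]$ proves the lemma. ∎

**Lemma 9.** *For every guess $p$ and every allowed $\mathbf o$,*
$$\frac94\,\mathbb Ef(\mathbf s)\ge f(\mathbf o)+f(\mathbf 0)-\mathbb E\langle G,\mathbb 1_{\mathbf o}-p\rangle.$$

*Proof.* Summing Lemma 6 over all steps gives
$$f(\mathbf o)-\mathbb Ef(\mathbf s)\le\mathbb E\langle G,\mathbb 1_{\mathbf o}\rangle.$$
Summing Lemma 7 and applying Lemma 8 gives
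$$\mathbb E\langle G,p\rangle\le\mathbb Ef(\mathbf s)-f(\mathbf 0)+\tfrac14\mathbb Ef(\mathbf s).$$
Add the two inequalities. ∎

Lemma 9 does not involve the constraints, and Lemma 3 makes its last term small on average over any compact convex set of guesses. To respect the budgets, we first enumerate a few elements and exclude the expensive choices. For $\varepsilon\in(0,1)$, put
$$\gamma=\frac\varepsilon6,\qquad\eta=\frac{\gamma^4}{d^3},\qquad w=\Big\lceil\frac d{\eta\gamma}\Big\rceil,\qquad R=\Big\lceil\frac{36kn^4}{\gamma^2}\Big\rceil.$$

---

**Algorithm 2: Algorithm for T$k$K**

**Input:** An instance of T$k$K and $\varepsilon\in(0,1)$.
**Output:** A feasible solution.

For every feasible $\mathbf t$ with $|P(\mathbf t)|\le w$, perform Steps 1–4.

1. Record $\mathbf t$. Put $L'_l=L_l-c^l(\mathbf t)$ and $f'(\mathbf x)=f(\mathbf t\sqcup\mathbf x)$ on the ground set $E\setminus P(\mathbf t)$.
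2. Let $A_e=\{i:c^l_{e,i}\le\eta L'_l\text{ for all }l\}$, and discard elements with empty lists. Let $Q$ be the set of guesses satisfying $\sum_e\sum_{i\in A_e}c^l_{e,i}p_{e,i}\le L'_l$ for all $l$.
3. Let $M$ be $n$ times the largest value of $f'$ on an allowed solution with at most one element. If $M=0$, go to the next $\mathbf t$. Otherwise set $p^1=\mathbb 1_{\mathbf 0}$.
4. For $t=1,\dots,R$:
   - Run Algorithm 1 on $f'$ and $p^t$, obtaining $\mathbf s^t$ and $G^t$.
   - Delete each element of $\mathbf s^t$ independently with probability $\gamma$, obtaining $\hat{\mathbf s}^t$. Record $\mathbf t\sqcup\hat{\mathbf s}^t$ if it is feasible.
   - Compute $p^{t+1}$ as in Lemma 3, with $D_0=\sqrt{2n}$ and $\Gamma=3M\sqrt{n(k+1)}$.

Return the best recorded solution.

---

Each projection is a convex quadratic program over an explicit polytope and needs no value queries. Let $\mathrm{OPT}$ be the optimal value. Let $Z_t$ be the value recorded in iteration $t$, or $0$ if nothing is recorded.

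**Lemma 10.** $\mathbb EZ_t\ge(1-\gamma)\,\mathbb Ef'(\mathbf s^t)-4\gamma\,\mathrm{OPT}$.

*Proof.* Condition on $p^t$. Allowed solutions satisfy every constraint with $L'_l=0$, so we ignore those constraints. Rescale the others so that $L'_l=1$. Let $C_l$ be the resulting costs of $\hat{\mathbf s}^t$, and let $C=\sum_lC_l$.

By Lemma 5, $C_l$ is a sum of independent terms in $[0,\eta]$ and has mean at most $1-\gamma$. Its variance is therefore at most $\eta$. By Chebyshev's inequality, the event $\mathcal B$ that some budget is exceeded has probability at most $d\eta/\gamma^2$. Similarly, $\mathbb EC\le d$ and $\operatorname{Var}C\le d^2\eta$, so $\mathbb E(2C+1)^2\le16d^2$.

Each element contributes at most $d\eta\le\frac12$ to $C$. Scan the elements of $\hat{\mathbf s}^t$ and close a piece whenever its contribution reaches $\frac12$. This yields at most $2C+1$ pieces, each feasible together with $\mathbf t$. Thus $f'(\hat{\mathbf s}^t)\le(2C+1)\mathrm{OPT}$ by Lemma 2 (III). The Cauchy–Schwarz inequality gives
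$$\mathbb E\big[f'(\hat{\mathbf s}^t)\,1_{\mathcal B}\big]\le4d\sqrt{d\eta/\gamma^2}\;\mathrm{OPT}=4\gamma\,\mathrm{OPT}.$$
The claim now follows from Lemma 2 (IV). ∎

**Theorem 1.** *Algorithm 2 returns a feasible solution of expected value at least $(\frac49-\varepsilon)\mathrm{OPT}$, with query complexity $(nk+1)^{O(d^4/\varepsilon^5)}$.*

*Proof.* There are at most $(nk+1)^w$ choices of $\mathbf t$, and each uses $O(nkR)$ queries.

Let $\mathbf o^*$ be optimal. We may assume that $\mathrm{OPT}>0$. We may also assume that $|P(\mathbf o^*)|>w$, since otherwise $\mathbf o^*$ is recorded. Order its elements greedily by marginal gain, keeping their types, and let $\mathbf t$ consist of the first $w$. The gain at $\mathbf t$ of any later element is at most each of the first $w$ gains, and hence at most $\mathrm{OPT}/w$.

At most $d/\eta$ of the later elements have $\mathbf o^*_e\notin A_e$. Let $\mathbf o$ consist of the other later elements, with their types. Then $\mathbb 1_{\mathbf o}\in Q$. By Lemma 2 (I) and orthant submodularity,
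$$f'(\mathbf o)\ge\mathrm{OPT}-\frac d\eta\cdot\frac{\mathrm{OPT}}w\ge(1-\gamma)\mathrm{OPT}.$$

The function $f'$ is nonnegative and $k$-submodular. By Lemma 2 (III), its values on allowed solutions lie in $[0,M]$, so $M>0$. Allowed singletons are feasible together with $\mathbf t$, so $M\le n\,\mathrm{OPT}$.

Every entry of $G^t$ has absolute value at most $3M$. Hence $\|G^t\|\le\Gamma$. Also, $Q$ has diameter at most $D_0$. Lemma 3 gives, in every run,
$$\frac1R\sum_{t=1}^R\langle G^t,\mathbb 1_{\mathbf o}-p^t\rangle\le6Mn\sqrt{k/R}\le\gamma\,\mathrm{OPT}.$$
Applying Lemma 9 to $f'$, conditionally on each $p^t$, we obtain
$$\frac1R\sum_{t=1}^R\mathbb Ef'(\mathbf s^t)\ge\frac49(1-2\gamma)\mathrm{OPT}.$$
The output has value at least the average of the $Z_t$. By Lemma 10, its expected value is at least
$$\Big[\frac49(1-\gamma)(1-2\gamma)-4\gamma\Big]\mathrm{OPT}\ge\Big(\frac49-\varepsilon\Big)\mathrm{OPT}.\qquad∎$$

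## 4. A matching hardness result for T$k$K

The hard instance has two groups of elements. In the first, only type 1 is affordable in quantity, and the optimum selects a hidden half. In the second, all types are affordable, and each element has a hidden correct type. We define the objective through four fractions: $a$ and $b$ for the two halves of the first group, and $w$ and $r$ for wrong and right types in the second. Auxiliary notation in this section is independent of Section 3.

Let
$$\Omega=\{(a,b,w,r)\in[0,1]^4:w+r\le1\}.$$
Call a function on $\Omega$ *admissible* if it has the following properties:

- it is nonnegative and has a Lipschitz gradient;
- each partial derivative is nonincreasing in every variable;
- its partial derivatives in $w$ and $r$ are nonnegative.

Fix $k\ge4$ and $\gamma\in(0,1)$, and put
$$\nu=\frac12-\frac1k,\qquad\kappa=\frac k{2k-2},\qquad\varphi(t)=\int_0^t\big(1+\gamma-\min\{s,1\}\big)^\nu\,ds.$$
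We use the coordinates $t=\frac{kw}{k-1}$ and $z=r-\frac w{k-1}$. They satisfy $t+z=w+r$ and $t+2z=\frac{k-2}{k-1}w+2r$. Define
$$T_1=\varphi(t),\qquad T_2=\begin{cases}\varphi(t)+2z\varphi'(t)&\text{if }z\ge0,\\ \varphi(t+2z)&\text{if }z\le0,\end{cases}$$
$$F(a,b,w,r)=\kappa(a+b-2ab)+\frac{1-\kappa}2\big[(1-a)T_1+(1-b)T_2\big].$$

**Lemma 11.** *The function $F$ is admissible, and $F(1,0,0,1)\ge1$.*

*Proof.* Both $T_1$ and $T_2$ are nonnegative. We claim that their partial derivatives are nonnegative, Lipschitz, and nonincreasing in $w$ and $r$. The function $\varphi$ is increasing and concave with a Lipschitz derivative. This proves the claim for $T_1$, and for $T_2$ on $z\le0$.

On $z\ge0$ we have $t\le1$. Put $U=1+\gamma-t$ and $V=1+\gamma-w-r$, so that $\gamma\le V\le U$. Using $2k\nu=k-2$, we get
$$\partial_rT_2=2U^\nu,\qquad\partial_wT_2=\frac{k-2}{k-1}\,U^{\nu-1}V.$$
These agree at $z=0$ with the derivatives of the other branch. Both are positive, Lipschitz and nonincreasing in $r$. The first is clearly nonincreasing in $w$. So is the second, because $k\ge4$ gives
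$$\partial_w\ln(U^{\nu-1}V)=\frac{k/2+1}{k-1}\cdot\frac1U-\frac1V\le0.$$
This proves the claim.

It follows that $\partial_wF$ and $\partial_rF$ are nonnegative and nonincreasing in every variable. The derivative $\partial_aF=\kappa(1-2b)-\frac{1-\kappa}2T_1$ is also nonincreasing in every variable, and likewise $\partial_bF$. Finally, $F\ge0$ and $F(1,0,0,1)=\kappa+(1-\kappa)\varphi'(0)\ge1$. ∎

For $\omega=(a,b,w,r)$, put $m=\frac{a+b}2$ and $\tau=w+r$, and define
$$\Pi\omega=\Big(m,\ m,\ \frac{k-1}k\tau,\ \frac\tau k\Big),\qquad D(\omega)=\|\omega-\Pi\omega\|,\qquad\bar F(\omega)=F(\Pi\omega).$$
Explicitly, $\bar F=(1-m)\big(2\kappa m+(1-\kappa)\varphi(\tau)\big)$, which is admissible. By the AM–GM inequality,
$$\bar F\le\rho_{k,\gamma}:=\frac{\big(2\kappa+(1-\kappa)\varphi(1)\big)^2}{8\kappa}.$$
As $\gamma\to0$, we have $\varphi(1)\to\frac{2k}{3k-2}$, and hence
$$\rho_{k,\gamma}\to\Big(\frac{4k}{3k-2}\Big)^2\cdot\frac{k-1}{4k}=\rho_k.\tag{4}$$

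**Lemma 12.** *There are $\delta>0$ and an admissible function $H$ such that $H(1,0,0,1)\ge1$, and*
$$H(\omega)=H(\Pi\omega)\le\rho_{k,\gamma}+8\gamma\quad\text{whenever }D(\omega)\le\delta.$$

*Proof.* Implicit constants in this proof depend only on $k$ and $\gamma$. At $\Pi\omega$ we have $z=0$ and $T_1=T_2$, so
$$\partial_aF=\partial_bF,\qquad\partial_wF=\partial_rF=(1-\kappa)(1-m)\varphi'(\tau).$$
Therefore $\nabla\bar F(\omega)=\nabla F(\Pi\omega)$, and this vector is orthogonal to $\omega-\Pi\omega$. Since $\nabla F$ is Lipschitz,
$$|F-\bar F|=O(D^2),\qquad\|\nabla F-\nabla\bar F\|=O(D).\tag{5}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\lambda\in(0,1)$, let $\chi(\omega)=\chi_0(\lambda\ln(2D(\omega)))$, with $\chi=0$ where $D=0$. Then $\chi=1$ for $D\ge\frac12$, and $\chi=0$ for $D\le\delta:=\frac12e^{-1/\lambda}$. Its first derivatives are $O(\lambda/D)$ and its second derivatives are $O(\lambda/D^2)$.

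Put $H_0=\chi F+(1-\chi)\bar F$. By (5) and the product rule, each first or second partial derivative of $H_0$ differs by $O(\lambda)$ from the same convex combination of the derivatives of $F$ and $\bar F$. Second derivatives are taken off the hyperplanes $z=0$ and $t=1$. Choose $\lambda$ so that all these errors are at most $\gamma$, and set
$$H=H_0+\frac\gamma2\big[16-(4-a-b-w-r)^2\big].$$

The added term lies in $[0,8\gamma]$ and is invariant under $\Pi$. Its first partial derivatives are at least $\gamma$, and its second partial derivatives equal $-\gamma$. Thus $\partial_wH,\partial_rH\ge0$, and all second partial derivatives of $H$ are nonpositive almost everywhere. Since $H\ge0$ and $\nabla H$ is Lipschitz, $H$ is admissible. The remaining assertions follow from $\bar F\le\rho_{k,\gamma}$, $D(1,0,0,1)\ge\frac12$ and Lemma 11. ∎

**Theorem 2.** *For every fixed $k\ge4$ and $\varepsilon>0$, any randomized $(\rho_k+\varepsilon)$-approximation algorithm for T$k$K needs exponentially many value queries in $n$. This holds for one knapsack in which type 1 costs $0$ and every other type costs $1$. It also holds for individual size constraints.*

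*Proof.* By (4), we can choose $\gamma$ with $\rho_{k,\gamma}+9\gamma\le\rho_k+\varepsilon/2$. Take $H$ and $\delta$ from Lemma 12. Let $\Lambda\ge1$ bound the absolute values of the first partial derivatives of $H$, and put $K=\lceil k\Lambda/\gamma\rceil$.

**The instance.** Let $E=E_1\cup E_2$, where $E_1$ consists of $KN$ disjoint pairs and $|E_2|=N$. Thus $n=(2K+1)N$. Form $A\subseteq E_1$ by choosing a uniformly random element of each pair. Give each $e\in E_2$ a uniformly random type $\ell_e\in[k]$. All these choices are independent.

For a solution $\mathbf x$, define $\omega(\mathbf x)=(a,b,w,r)$ by
$$a=\frac{|X_1\cap A|}{KN},\qquad b=\frac{|X_1\cap(E_1\setminus A)|}{KN},$$
$$w=\frac{|\{e\in E_2:\mathbf x_e\notin\{0,\ell_e\}\}|}N,\qquad r=\frac{|\{e\in E_2:\mathbf x_e=\ell_e\}|}N.$$
The objective is
$$f(\mathbf x)=H(\omega(\mathbf x))+\frac\Lambda{KN}\,\big|\{e\in E_1:\mathbf x_e\ge2\}\big|.\tag{6}$$

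Admissibility makes $f$ nonnegative and orthant submodular. On $E_2$, all marginal gains are nonnegative. On $E_1$, type 1 has gain at least $-\Lambda/(KN)$, and every other type has gain exactly $\Lambda/(KN)$. So $f$ is pairwise monotone, and it is $k$-submodular by Lemma 1.

Impose either the knapsack constraint $\sum_{i\ge2}|X_i|\le N$, or the individual bounds $B_1=n$ and $B_i=N$ for $i\ge2$. In both cases the second term of (6) is at most $\gamma$ on feasible solutions. Assigning type 1 to $A$ and type $\ell_e$ to each $e\in E_2$ is feasible, so $\mathrm{OPT}\ge1$.

**The query bound.** Let $\bar f$ be obtained from (6) by replacing $\omega(\mathbf x)$ with $\Pi\omega(\mathbf x)$. It does not depend on $A$ or $\ell$, and it is at most $\rho_k+\varepsilon/2$ on feasible solutions.

For a fixed $\mathbf x$, feasible or not,
$$D(\omega(\mathbf x))^2=\tfrac12(a-b)^2+2(r-\tau/k)^2.$$
Each of $a-b$ and $r-\tau/k$ is a sum of independent centered terms. By Hoeffding's inequality, both have absolute value at most $\delta/2$, except with probability at most $4e^{-\delta^2N/8}$. Outside this exceptional event, Lemma 12 gives $f(\mathbf x)=\bar f(\mathbf x)$.

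Consider an algorithm making at most $q$ queries, counting its output as a query. Fix its random bits and answer its queries according to $\bar f$. This determines a sequence of at most $q$ queries that is independent of $A$ and $\ell$. With probability at least $1-4qe^{-\delta^2N/8}$, its run on $f$ is identical. Averaging over the instance and the random bits gives
$$\mathbb E\Big[\frac{f(\text{output})}{\mathrm{OPT}}\Big]\le\rho_k+\frac\varepsilon2+4qe^{-\delta^2N/8}.$$
A guarantee of $\rho_k+\varepsilon$ therefore requires $q\ge\frac\varepsilon8e^{\delta^2N/8}$, which is exponential in $n$. ∎

Since $\rho_k\to\frac49$, Theorems 1 and 2 show that $\frac49$ is the supremum of the ratios attainable for all $k$ with polynomially many value queries.
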